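# When do the zeros of the source help in zero-error function computation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alice observes $X$, and Bob, who observes $Y$, must compute $f(X,Y)$ with zero error over a block of instances. The *support graph* joins two of Alice's symbols if they can occur with a common value of $Y$. When it is complete, the block confusion graph is an OR product. The classical rates are then given by the fractional chromatic number and by Körner's entropy, and the quantum rate is at least the logarithm of the projective rank. We ask which support graphs permit lower rates. We prove that the two classical formulas hold for every function when the support graph is contraction perfect, and that the quantum bound holds for every function when it is chordal. Both conditions are also necessary if the support graph may be enlarged by twins and simplicial vertices. Thus some patterns of zeros can be exploited by quantum codes and by no classical code. We exhibit a problem with 16 source symbols whose classical fixed length rate and OR-product quantum rate both equal $\log_2(16/5)$, while its quantum rate is strictly smaller.

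## I. Introduction

In function computation with side information, Alice describes her source to Bob, who holds a correlated source and evaluates a function of the two. With zero error and a single instance, the constraints on her message are captured by a confusion graph $G$. Meng and Ramamoorthy [1] showed that the $m$-instance graph $G^{(m)}$ lies between the strong product $G^{\boxtimes m}$ and the OR product $G^{\lor m}$. They determined when it equals either one, and compared classical and quantum rates at these two ends.

Edges of $G^{\lor m}$ are missing from $G^{(m)}$ only because some pairs of Alice's symbols never occur with the same side information. This suggests a question about rates: *for which patterns of zeros in the source can the missing edges be turned into a saving, and is the answer the same for bits and for qubits?*

### A. Problem formulation: classical and quantum settings

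Alphabets are finite, instances are i.i.d., and $p_X(x)>0$ for every $x\in\mathcal X$. Logarithms are to base 2.

**Definition 1.** *Support graph and confusion graph.* Write $x\simeq x'$ if $p_{XY}(x,y)p_{XY}(x',y)>0$ for some $y$; in particular $x\simeq x$. The support graph $F$ joins distinct $x\simeq x'$. The confusion graph $G$ joins them if some such $y$ also has $f(x,y)\ne f(x',y)$.

The $m$-instance confusion graph has vertex set $\mathcal X^m$, and
$$\mathbf x\mathbf x'\in E(G^{(m)})\iff x_i\simeq x_i'\text{ for all }i,\text{ and }x_jx_j'\in E(G)\text{ for some }j.\tag{1}$$

Every pair consisting of a graph $F$ and a spanning subgraph $G$ arises, with any positive marginal $p_X$. Take $\mathcal Y=V(F)\cup E(F)$ and let $x$ occur with itself and with its incident edges. Put $f(x,y)=x$ for $y\in E(G)$, and let $f$ be constant otherwise. We therefore call $P=(G,F)$ a *problem*.

**Definition 2.** *Codes and packings.* A classical code of size $d$ for a graph $H$ is a $d$-coloring. A quantum code of size $d$ assigns unit vectors of $\mathbb C^d$ to the vertices so that adjacent vertices get orthogonal vectors. The least sizes are $\chi(H)$ and $\xi(\overline H)$.

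A *packing* of $H$ in $\mathbb C^d$ is a family of subspaces $V_x$, possibly zero, with $V_x\perp V_{x'}$ on edges. We write $V_K=\sum_{x\in K}V_x$. The projective rank $\xi_f(\overline H)$ is the infimum of $d/r$ over packings with all dimensions at least $r\ge1$.

By [1], the optimal rates of fixed length codes (FLC), variable length codes (VLC) and quantum codes are
$$R_{\rm FLC}=\lim_m\frac{\log\chi(G^{(m)})}m,\qquad R_{\rm VLC}=\lim_m\frac{\min_cH(c(\mathbf X))}m,\qquad R_{\rm quantum}=\lim_m\frac{\log\xi(\overline{G^{(m)}})}m,$$
where $c$ ranges over colorings of $G^{(m)}$. The last two rates are at most the first. If $F$ is complete, then $G^{(m)}=G^{\lor m}$ and
$$R_{\rm FLC}=\log\chi_f(G),\qquad R_{\rm VLC}=H_\kappa(G,X),\tag{2}$$
$$R_{\rm quantum}\ge\log\xi_f(\overline G).\tag{3}$$
Here $\chi_f$ is the fractional chromatic number and $H_\kappa$ is Körner's entropy; see [2, Cor. 3.4.3], [3, Thm. 5] and [4, Thm. 27]. For general $F$, the right sides of (2) are upper bounds.

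A particular $F$ may satisfy (2) and (3) only because it has too few subgraphs. For instance, every subgraph of the 6-cycle is bipartite. We therefore allow the source to be refined.

**Definition 3.** *Extension.* An extension of a graph $\Gamma$ is obtained by applying the following operations zero or more times.

- Add a *twin* of a vertex $x$, that is, a new vertex adjacent to $x$ and to its neighbors.
- Add a *simplicial* vertex, that is, a new vertex whose neighborhood is a clique.

A problem is *over* $\Gamma$ if its support graph is an extension of $\Gamma$.

The first operation splits a symbol into two that the side information cannot tell apart. The second adds a symbol that reveals $Y$ to Alice.

### B. Related work

The closest result is due to Charpenay, Le Treust and Roumy [5], who found a single-letter VLC rate for all functions under a pairwise shared side information condition. Once the encoder's side information is counted as part of $X$, their condition makes $F$ a disjoint union of cliques. Theorem 1(b) of [1] corresponds to complete $F$. Single-letter rates are also known for perfect $G$ [6] and, in source coding, for products of perfect graphs [7]. These are conditions on $G$, which we leave arbitrary. The dependence (1) on two separate relations also appears in recent bounds for computation broadcast [8]. On the quantum side, Cubitt et al. [4] proved that $\xi_f(\overline G)$ is multiplicative under OR products.

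Our proofs borrow several ideas. Contraction perfect graphs were characterized by Dupont-Bouillard et al. [9]. The auxiliary graph of connected sets in Section IV appears in work of Cameron and Hell [10], and we apply to it a variant of Shannon's clique covering argument [11]. The codes in Lemma 6 go back to Hales [12] and to Bohman and Holzman [13]. Lemma 7 is a standard low-rank form of chordal matrix completion [14].

Section V uses the "bug" configuration of Kochen and Specker [15], together with the device of Pusey, Barrett and Rudolph [16] of placing a phase on one basis vector of a tensor power. Measurements of the latter kind have previously given communication advantages for relations; see [17].

### C. Contributions and organization

We determine exactly the graphs $\Gamma$ such that (2), respectively (3), holds for every problem over $\Gamma$. A graph is *chordal* if it has no induced cycle of length at least four. It is *contraction perfect* if contracting any set of edges, possibly empty, leaves a perfect graph.

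**Table I.** Validity of the OR-product statements for all problems over $\Gamma$.

| $\Gamma$ | Classical formulas (2) | Quantum bound (3) |
|---|---|---|
| Chordal | Yes | Yes |
| Contraction perfect, not chordal | Yes | No |
| Not contraction perfect | No | No |

The positive entries apply in particular when $F=\Gamma$. They cover, for example, every source in which $\mathcal Y$ is a tree and the values of $Y$ compatible with each $x$ form a subtree. The middle row gives a quantum advantage that is created by the support and is absent for the OR product of the same graph. We also find the rates for every support of the pentagon, including the intermediate function $\tilde h$ introduced in [1].

Section II collects known facts, and Section III converts one good block code into a saving in rate. Section IV treats classical codes. Section V constructs the 16-symbol example, and Section VI treats quantum codes in general. Section VII concludes.

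## II. Preliminaries

A *hole* is an induced cycle of length at least four, and an *antihole* is the complement of a hole. For weights $w\ge0$, let $\alpha(H,w)$ be the largest weight of an independent set of $H$. The indicator vector of a set $I$ is $\mathbf 1_I$. We use the following known results.

**Proposition 1.**

(a) An imperfect graph contains an odd hole or an odd antihole [18].

(b) If $H$ is perfect and $w\ge0$, there are weights $\lambda_Q\ge0$ on the cliques of $H$ with $\sum_Q\lambda_Q=\alpha(H,w)$ and $\sum_{Q\ni x}\lambda_Q\ge w(x)$ for all $x$ [19].

(c) A perfect graph is contraction perfect if and only if it stays perfect under the contraction of any single edge. Adding a twin preserves contraction perfection. Graphs with no hole or antihole of length at least five are contraction perfect [9, Thm. 1.6, Lemma 2.2, Cor. 1.7].

(d) $H_\kappa(G,X)$ is the minimum of $-\sum_xp_X(x)\log a_x$ over convex combinations $a$ of indicator vectors of independent sets [6]. It is continuous in $p_X$, and its maximum over $p_X$ is $\log\chi_f(G)$ [20].

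(e) If a weighted set cover instance on $M$ points has a fractional cover of cost $C$, it has a cover of cost at most $(1+\ln M)C$ [21].

**Lemma 1.** Extensions of chordal graphs are chordal. Extensions of contraction perfect graphs are contraction perfect.

*Proof.* A hole contains neither a simplicial vertex nor a pair of twins, which gives the first claim. For the second, Proposition 1(c) handles twins.

Add a simplicial vertex $q$ to a contraction perfect graph, and consider the quotient by a partition into connected sets. If $\{q\}$ is a part, it is simplicial in the quotient, and adding a simplicial vertex preserves perfection. Otherwise the part of $q$ contains a neighbor of $q$. Deleting $q$ then changes neither the connectedness of that part nor the quotient. ∎

For a vector $n$ of positive integers, $P[n]=(G[n],F[n])$ is obtained by replacing each $x$ with $n_x$ copies. These are pairwise adjacent in both graphs and inherit the adjacencies of $x$. Thus $F[n]$ is an extension of $F$. With $|n|=\sum_xn_x$, we have
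$$\chi_f(G[n])\ge|n|/\alpha(G).\tag{4}$$
We write $P[N]$ when every $n_x$ equals $N$. In that problem Alice must also deliver an independent $N$-ary message with each instance.

## III. From one block code to a saving in rate

Say that $P$ has a *classical gap* if $R_{\rm FLC}<\log\chi_f(G)$, and a *quantum gap* if $R_{\rm quantum}<\log\xi_f(\overline G)$.

**Lemma 2.** Let $\alpha=\alpha(G)$, and let $\mathcal I$ be a family of maximum independent sets of $G$. Let $\lambda_I>0$ be such that $n=\sum_{I\in\mathcal I}\lambda_I\mathbf 1_I$ has positive integer entries, and let $L$ be the real span of the $\mathbf 1_I$.

Suppose that $Z\subseteq\mathcal X^k$ satisfies $\mathbf 1_Z\in L^{\otimes k}$, and that the subgraph of $G^{(k)}$ induced by $Z$ has a classical (respectively quantum) code of size $d<|Z|/\alpha^k$. Then the FLC (respectively quantum) rate of $P[n]$ is less than $\log(|n|/\alpha)$.

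*Proof.* Put $\Lambda=\sum_I\lambda_I=|n|/\alpha$. For a box $J=I_1\times\dots\times I_k$ with all $I_i\in\mathcal I$, put $\lambda_J=\prod_i\lambda_{I_i}$. Every box has a code of size one.

By hypothesis $\mathbf 1_Z=\sum_Jc_J\mathbf 1_J$ with real $c_J$. Summing the entries gives $\sum_Jc_J=|Z|/\alpha^k$. Choose $\epsilon>0$ with $\epsilon c_J\le\lambda_J$ for all $J$. Then
$$n^{\otimes k}=\epsilon\mathbf 1_Z+\sum_J(\lambda_J-\epsilon c_J)\mathbf 1_J$$
has nonnegative coefficients. If each set is charged the size of its code, this combination costs
$$C=\Lambda^k-\epsilon\,(|Z|/\alpha^k-d)<\Lambda^k.\tag{5}$$

Independently for each coordinate and each symbol, pick a uniformly random copy of the symbol. This embeds $G^{(k)}$ as an induced subgraph of $G[n]^{(k)}$. A given word lying over $\mathbf x$ is in the image with probability $1/\prod_in_{x_i}$. Averaging over the embeddings gives a fractional cover of the vertices of $G[n]^{(k)}$ with cost $C$.

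By (1), a Cartesian product of sets has a code whose size is the product of their code sizes: use tuples of colors, or tensor products of vectors. Hence $G[n]^{(kj)}$ has a fractional cover of cost $C^j$. By Proposition 1(e) it has a cover of cost at most $(1+kj\ln|n|)C^j$. Assign each word to one set of this cover, and give different sets disjoint palettes or orthogonal spaces. Letting $j\to\infty$ bounds the rate by $\frac1k\log C$. ∎

The next lemma is a quantum counterpart of (4).

**Lemma 3.** Let the vertices of $G$ other than $t$ be partitioned into cliques $T_1,\dots,T_\alpha$. Suppose that $V_t\cap V_{T_1}\cap\dots\cap V_{T_\alpha}=0$ in every packing of $G$. Then $\alpha(G)\le\alpha$, and $\xi_f(\overline{G[n]})\ge|n|/\alpha$ for every $n$.

*Proof.* Counting codimensions in $\mathbb C^d$ gives $\dim V_t\le\sum_j(d-\dim V_{T_j})$, that is, $\sum_x\dim V_x\le\alpha d$. The case $d=1$ gives the first claim. For the second, take a packing of $G[n]$ and add up the mutually orthogonal subspaces of the copies of each symbol. ∎

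**Lemma 4.** Suppose that $P=(G,F)$ has a classical or quantum gap, and that $F$ is an induced subgraph of an extension $\Gamma'$ of $\Gamma$. Then some problem over $\Gamma$ has a gap of the same kind.

*Proof.* Let $R$ be the relevant rate of $P$, and let $\rho>2^R$ be $\chi_f(G)$ or $\xi_f(\overline G)$ accordingly. Form $P[N]$ and adjoin the $s$ vertices of $\Gamma'$ outside $F$. They keep their adjacencies in the support graph and are isolated in the confusion graph. This problem is over $\Gamma$, and its corresponding graph parameter is at least $N\rho$.

Alice announces the positions and values of the adjoined symbols, and the copy indices of the other $j$ symbols. She then uses an optimal $j$-instance code for $P$. For each $\delta>0$ that code has size at most $C_\delta(2^R+\delta)^j$, so the total size is at most
$$\sum_j\binom mjs^{m-j}N^jC_\delta(2^R+\delta)^j=C_\delta\big(N(2^R+\delta)+s\big)^m.$$
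The new rate is therefore at most $\log(N2^R+s)$, which is below $\log(N\rho)$ for large $N$. ∎

## IV. Classical rates and contraction perfect graphs

**Theorem 1.** For a graph $\Gamma$, the following are equivalent.

(a) $\Gamma$ is contraction perfect.

(b) Every problem over $\Gamma$ has $R_{\rm FLC}=\log\chi_f(G)$.

(c) Every problem over $\Gamma$, with every positive marginal $p_X$, has $R_{\rm VLC}=H_\kappa(G,X)$.

### A. Sufficiency

**Lemma 5.** If $F$ is contraction perfect, then $\alpha(G^{(m)},w^{\otimes m})=\alpha(G,w)^m$ for all $w\ge0$ and $m\ge1$.

*Proof.* Products of independent sets give "$\ge$". For the other inequality, call a nonempty set $B\subseteq\mathcal X$ a *blob* if it is independent in $G$ and connected in $F$. Two blobs $B,B'$ *touch* if $x\simeq x'$ for some $x\in B$ and $x'\in B'$. Let $\mathcal B$ be the graph on the blobs that joins distinct touching blobs, and give $B$ the weight $w(B)=\sum_{x\in B}w(x)$.

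The graph $\mathcal B$ is perfect. Indeed, add twins to $F$ until each blob has private copies of its vertices, and contract the copies of each blob. The result contains $\mathcal B$ as an induced subgraph and is perfect by Lemma 1.

Pairwise non-touching blobs are disjoint, and their union is independent in $G$. Thus $\alpha(\mathcal B,w)\le\alpha(G,w)$. Proposition 1(b) gives weights $\lambda_Q\ge0$ on the cliques of $\mathcal B$ with
$$\sum_Q\lambda_Q\le\alpha(G,w),\qquad\sum_{Q\ni B}\lambda_Q\ge w(B)\ \text{ for every blob }B.$$

Let $m\ge2$ and let $I$ be independent in $G^{(m)}$. For $\mathbf u\in\mathcal X^{m-1}$, the slice $I_{\mathbf u}=\{x:(x,\mathbf u)\in I\}$ is independent in $G$. Its connected components in $F$ are pairwise non-touching blobs, so each clique $Q$ contains at most one of them. Put
$$J_Q=\{\mathbf u:\text{some component of }I_{\mathbf u}\text{ belongs to }Q\}.$$

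If $\mathbf u,\mathbf u'\in J_Q$, there are $x\in I_{\mathbf u}$ and $x'\in I_{\mathbf u'}$ with $x\simeq x'$. By (1), an edge $\mathbf u\mathbf u'$ would make $(x,\mathbf u)$ and $(x',\mathbf u')$ adjacent. So $J_Q$ is independent in $G^{(m-1)}$. With $w'=w^{\otimes(m-1)}$, we get
$$w^{\otimes m}(I)=\sum_{\mathbf u}w'(\mathbf u)\,w(I_{\mathbf u})\le\sum_Q\lambda_Q\,w'(J_Q)\le\alpha(G,w)\,\alpha(G^{(m-1)},w').$$
Induction completes the proof. ∎

*Proof of Theorem 1, (a) ⇒ (b), (c).* By Lemma 1, Lemma 5 applies to every problem over $\Gamma$. Only the lower bounds on the rates need proof.

Linear programming duality gives $w\ge0$ with $\alpha(G,w)\le1$ and $w(\mathcal X)=\chi_f(G)$. Every color class of $G^{(m)}$ has $w^{\otimes m}$-weight at most one. Hence $\chi(G^{(m)})\ge\chi_f(G)^m$, which proves (b).

For (c), let $a$ attain the minimum in Proposition 1(d), and put $w(x)=p_X(x)/a_x$. For each independent set $I$, the derivative of the objective in the direction $\mathbf 1_I-a$ is $1-w(I)$. It is nonnegative, so $\alpha(G,w)\le1$. Let $c$ be a coloring of $G^{(m)}$ and let $\pi$ be the distribution of $c(\mathbf X)$. Jensen's inequality and Lemma 5 give
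$$mH_\kappa(G,X)-H(c(\mathbf X))=\mathbb E\log\frac{\pi(c(\mathbf X))}{\prod_ia_{X_i}}\le\log\sum_j\pi(j)\,w^{\otimes m}(c^{-1}(j))\le0.\qquad∎$$

### B. Necessity

We need known independent sets [12], [13] in a specific form, which is proved in the Appendix.

**Lemma 6.** Let $D$ be an odd hole or odd antihole, and let $t\in V(D)$. For some $k$, there is a set $\mathcal C\subseteq(V(D)\setminus\{t\})^k$ of size $\alpha(D)^k$ such that $\mathcal C\cup\{(t,\dots,t)\}$ is independent in $D^{\boxtimes k}$.

We also use three elementary properties of such a graph $D$, with $\alpha=\alpha(D)$ and $\omega=\omega(D)$.

- It has $\alpha\omega+1$ vertices.
- For each $t$, the graph $D-t$ can be partitioned into $\alpha$ cliques.
- The indicator vectors of its maximum independent sets span $\mathbb R^{V(D)}$.

For an antihole, the last property holds because these sets are the edges of an odd cycle. For a hole, the differences of their indicator vectors include $\mathbf 1_{\{x\}}-\mathbf 1_{\{x'\}}$ for every edge $xx'$.

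**Proposition 2.** In each of the following cases, $P[n]$ has a classical gap for some $n$.

(i) $G=F=D$ is an odd hole or odd antihole.

(ii) $H$ is a perfect graph with an edge $uv$ whose contraction gives an odd hole or odd antihole $D$. The graph $F$ is $H$ with a new vertex $q$ adjacent to $u$ and $v$, and $G$ is $F$ without the edge $uv$.

If $G$ is an odd cycle, then $P[n]$ also has a quantum gap.

*Proof.* It suffices to show two things: the maximum independent sets of $G$ span $\mathbb R^{\mathcal X}$, and some $G^{(k)}$ has an independent set $Z$ with $|Z|>\alpha(G)^k$. The classical gap then follows from (4) and Lemma 2, applied with all maximum independent sets, $\lambda_I=1$ and $d=1$. In case (i) both facts are stated above.

In case (ii), let $z$ be the contracted vertex, and let $\alpha,\omega$ refer to $D$.

*Maximum independent sets.* An independent set of $G$ that contains both $u$ and $v$ omits $q$ and contracts to an independent set of $D$. Any other one contains at most one of $u,v,q$. Hence $\alpha(G)\le\alpha+1$. Each maximum independent set $I$ of $D$ gives an independent set of size $\alpha+1$ in $G$:
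$$I\cup\{q\}\ \text{ if }z\notin I,\qquad(I\setminus\{z\})\cup\{u,v\}\ \text{ if }z\in I.\tag{6}$$
Moreover, $H-v$ is perfect and is isomorphic to a spanning subgraph of $D$. It is therefore $\omega$-colorable on $\alpha\omega+1$ vertices, so it has an independent set $I_u$ of size $\alpha+1$. This set must contain $u$. Define $I_v$ symmetrically.

*Spanning.* Suppose that $y\in\mathbb R^{\mathcal X}$ sums to zero on every maximum independent set of $G$. Define $y'$ on $D$ by $y'_z=y_u+y_v-y_q$, and $y'_x=y_x$ for $x\ne z$. By (6), $y'$ sums to $-y_q$ on every maximum independent set of $D$. Since those sets span, $y'$ is a constant $\gamma$, and $y_q=-\alpha\gamma$. The sets $I_u$ and $I_v$ give $y_u=y_v=-\alpha\gamma$. Thus $\gamma=y'_z=-\alpha\gamma$, so $\gamma=0$ and $y=0$.

*The set $Z$.* Choose $t\ne z$, and partition $D-t$ into cliques $K_1,\dots,K_\alpha$ with $z\in K_1$. Put
$$\beta(z)=\{u,v\},\qquad\beta(x)=\{x,q\}\ \text{ for }x\in K_1\setminus\{z\},\qquad\beta(x)=\{x\}\ \text{ otherwise}.$$
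Each $\beta(x)$ is independent in $G$. If $x,x'$ are distinct and non-adjacent in $D$, at most one of them lies in $K_1$. It follows that $\beta(x)$ and $\beta(x')$ are disjoint, with no edge of $F$ between them.

Take $\mathcal C$ from Lemma 6. The boxes $\beta(x_1)\times\dots\times\beta(x_k)$, for $\mathbf x\in\mathcal C\cup\{(t,\dots,t)\}$, are then disjoint, and their union $Z$ is independent in $G^{(k)}$. Each of the $\alpha^k$ cliques $K_{j_1}\times\dots\times K_{j_k}$ of $D^{\boxtimes k}$ contains exactly one word of $\mathcal C$. Hence
$$|Z|=\big(2+(\alpha-1)\big)^k+1=\alpha(G)^k+1.$$

*Odd cycles.* Let $G$ be the cycle $0,1,\dots,2l$, and put $T_j=\{2j-1,2j\}$. In a packing, let $\psi\in V_0\cap\bigcap_jV_{T_j}$. Then $\psi\perp V_1$, so $\psi\in V_2$, so $\psi\perp V_3$, and eventually $\psi\in V_{2l}$. As $V_{2l}\perp V_0$, we get $\psi=0$. Lemma 3 now gives
$$\log\xi_f(\overline{G[n]})\ge\log(|n|/l)>R_{\rm FLC}(P[n])\ge R_{\rm quantum}(P[n]).\qquad∎$$

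*Proof of Theorem 1, (b) ⇒ (a) and (c) ⇒ (a).* Suppose that $\Gamma$ is not contraction perfect. By Proposition 1(a) and (c), it has an induced subgraph $D$ as in case (i), or an induced subgraph $H$ as in case (ii). The added vertex $q$ is simplicial. Proposition 2 and Lemma 4 therefore give a problem over $\Gamma$ with a classical gap, so (b) fails. For this problem, Proposition 1(d) gives a positive $p_X$ with $H_\kappa(G,X)>R_{\rm FLC}\ge R_{\rm VLC}$, so (c) fails. ∎

## V. A quantum advantage created by the support

The 4-cycle $C_4$ is contraction perfect, so classical codes gain nothing from the zeros of any problem over it. Quantum codes can.

**Theorem 2.** There is a problem $(G,F)$ over $C_4$, with 16 source symbols, such that
$$\xi_f(\overline G)=\chi_f(G)=\frac{16}5\qquad\text{and}\qquad R_{\rm quantum}<\log\frac{16}5=R_{\rm FLC}.$$
For the same $G$ with a complete support graph, both rates equal $\log(16/5)$.

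### A. The graphs

The symbols are $t$ and the 15 vertices of five disjoint triangles of $G$,
$$\{b,e,h\},\quad\{p_1,p_2,p_3\},\quad\{p_1',p_2',p_3'\},\quad\{r_1,r_2,r_3\},\quad\{r_1',r_2',r_3'\}.$$
The remaining edges of $G$ are
$$th;\qquad tp_1,\ tp_1',\ ep_2,\ ep_2',\ p_3p_3';\qquad tr_1,\ tr_1',\ br_2,\ br_2',\ r_3r_3'.$$
Thus one Kochen–Specker bug connects $t$ to $e$, and another connects $t$ to $b$. Put $\mathcal X_0=\mathcal X\setminus\{t\}$ and
$$K_{\rm L}=\{b,e,h\}\cup\{p_i,p_i'\}_{i=1}^3,\qquad K_{\rm R}=\{b\}\cup\{r_i,r_i'\}_{i=1}^3,$$
$$A_{\rm L}=\{h,p_1,p_1'\},\qquad A_{\rm R}=\{r_1,r_1'\}.$$

Let $F$ be the union of the complete graphs on $K_{\rm L}$, $K_{\rm R}$, $A_{\rm L}\cup\{t\}$ and $A_{\rm R}\cup\{t\}$. Then $G\subseteq F$. To obtain $F$ from the 4-cycle $t,h,b,r_1$, add a simplicial vertex $e$ adjacent to $h,b$ and a simplicial vertex $r_2$ adjacent to $r_1,b$, and then add twins.

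### B. Single-instance parameters

**Claim 1.** $\alpha(G)\le5$ and $\xi_f(\overline G)\ge16/5$.

*Proof.* We verify the hypothesis of Lemma 3. In a packing, let $\Pi_x$ be the projector onto $V_x$. Let $\psi\in V_t$ lie in $V_T$ for all five triangles $T$.

Since $\psi\perp V_{p_1}$, we have $\psi=\Pi_{p_2}\psi+\Pi_{p_3}\psi$. Since $V_e\perp V_{p_2}$, it follows that $\Pi_e\psi=\Pi_e\Pi_{p_3}\psi$. Likewise $\Pi_e\psi=\Pi_e\Pi_{p_3'}\psi$. The operator $S=2\Pi_{p_3}+2\Pi_{p_3'}-I$ is unitary because $V_{p_3}\perp V_{p_3'}$, and it satisfies $\Pi_eS\psi=3\Pi_e\psi$. Hence $\|\Pi_e\psi\|\le\|\psi\|/3$.

The second bug gives $\|\Pi_b\psi\|\le\|\psi\|/3$, and the edge $th$ gives $\Pi_h\psi=0$. Therefore
$$\|\psi\|^2=\|\Pi_b\psi\|^2+\|\Pi_e\psi\|^2\le\tfrac29\|\psi\|^2,$$
so $\psi=0$. ∎

**Claim 2.** There are 16 independent sets of size five, counted with multiplicity, that cover each vertex exactly five times. Three of them partition $\mathcal X_0$.

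*Proof.* Write $(U;ij;kl)$ for $U\cup\{p_i,p_j',r_k,r_l'\}$, with a dot for an omitted vertex. The following sets have the required properties.

| Multiplicity | Sets |
|---|---|
| 3 each | $(e;13;13)$, $(b;31;31)$ |
| 2 | $(h;22;22)$ |
| 1 each | $(h;13;13)$, $(h;31;31)$, $(h;11;11)$, $(t;22;22)$ |
| 1 each | $(t,e;3\cdot;22)$, $(t,e;\cdot3;22)$, $(t,b;22;3\cdot)$, $(t,b;22;\cdot3)$ |

The three sets in the first two rows partition $\mathcal X_0$. ∎

Since $\xi_f(\overline G)\le\chi_f(G)$, both parameters equal $16/5$.

### C. A code for six instances

**Claim 3.** The subgraph of $G^{(6)}$ induced by $Z=\mathcal X_0^6\cup\{(t,\dots,t)\}$ has a quantum code of size $3^6$.

*Proof.* We build a code for $G-t$, take its sixth tensor power, and modify phases to make room for one more word.

*Step 1: one instance.* Consider the two orthogonal bases
$$(1,-1,0),\ (1,1,0),\ (0,0,1)\qquad\text{and}\qquad(1,0,-1),\ (1,0,1),\ (0,1,0).$$
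Their first vectors are orthogonal to $\eta=(1,1,1)/\sqrt3$. Their second vectors are orthogonal to $\eta'=(-1,1,1)/\sqrt3$. Their third vectors are orthogonal to each other. As $\langle\eta,\eta'\rangle=1/3$, a unitary carries this configuration to one for any pair of unit vectors of $\mathbb C^3$ with inner product $1/3$.

Put $\phi(b)=|0\rangle$, $\phi(e)=|1\rangle$ and $\phi(h)=|2\rangle$. Define the orthonormal vectors
$$g_{\rm L}=\tfrac13\big(-|0\rangle+\sqrt8\,|1\rangle\big),\qquad g_{\rm R}=\tfrac13\big(\sqrt8\,|0\rangle+|1\rangle\big).$$
Assign unit vectors to the $p_i,p_i'$ using the pair $(\eta,\eta')=(g_{\rm R},|1\rangle)$, and to the $r_i,r_i'$ using $(-g_{\rm L},|0\rangle)$. This gives a quantum code $\phi$ for $G-t$ with
$$\phi(A_{\rm L})\subseteq\operatorname{span}(g_{\rm L},|2\rangle),\qquad\phi(A_{\rm R})\subseteq\operatorname{span}(g_{\rm R},|2\rangle).\tag{7}$$

*Step 2: phases.* For $\sigma\in\{{\rm L},{\rm R}\}^6$, let $g_\sigma=\bigotimes_ig_{\sigma_i}$. These 64 vectors form an orthonormal basis of $W=\operatorname{span}(|0\rangle,|1\rangle)^{\otimes6}$. Since $|1\rangle=\frac{\sqrt8}3g_{\rm L}+\frac13g_{\rm R}$, we have
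$$\Omega:=|1\rangle^{\otimes6}=\sum_\sigma\sqrt{\mu_\sigma}\,g_\sigma,\qquad\mu_\sigma=\frac{8^{\,|\{i:\sigma_i={\rm L}\}|}}{9^6}.$$
The $\mu_\sigma$ sum to one, and the largest is $262144/531441<1/2$. They are therefore the side lengths of a closed polygon in the plane. That is, there are complex numbers $z_\sigma$ of modulus one with $\sum_\sigma\mu_\sigma z_\sigma=0$.

Define unitaries $U_\sigma=I+(z_\sigma-1)|\Omega\rangle\langle\Omega|$ on $(\mathbb C^3)^{\otimes6}$. They preserve $W$ and $W^\perp$, and
$$\sum_\sigma\sqrt{\mu_\sigma}\,U_\sigma g_\sigma=\Omega+\sum_\sigma\mu_\sigma(z_\sigma-1)\,\Omega=0.$$
The 64 vectors $U_\sigma g_\sigma$ are thus linearly dependent. So some unit vector $\psi\in W$ is orthogonal to all of them.

*Step 3: the code.* For $\mathbf x\in\mathcal X_0^6$, let $\sigma(\mathbf x)_i={\rm L}$ if $x_i\in K_{\rm L}$, and let $\sigma(\mathbf x)_i={\rm R}$ otherwise. With $\phi(\mathbf x)=\bigotimes_i\phi(x_i)$, define
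$$\Phi(\mathbf x)=U_{\sigma(\mathbf x)}\phi(\mathbf x),\qquad\Phi(t,\dots,t)=\psi.$$

Let $\mathbf x,\mathbf x'\in\mathcal X_0^6$ be adjacent, so that $\phi(\mathbf x)\perp\phi(\mathbf x')$. There are two cases.

- If neither word contains $b$, then $\sigma(\mathbf x)=\sigma(\mathbf x')$ by (1), because $F$ has no edge between $K_{\rm L}\setminus\{b\}$ and $K_{\rm R}\setminus\{b\}$.
- If one of them, say $\mathbf x$, contains $b$, then $\phi(\mathbf x)\perp\Omega$. Every $U_\sigma$ fixes $\phi(\mathbf x)$, so $\Phi(\mathbf x)=U_{\sigma(\mathbf x')}\phi(\mathbf x)$.

In both cases the same unitary is applied to the two vectors, so $\Phi(\mathbf x)\perp\Phi(\mathbf x')$.

Finally, a neighbor $\mathbf x\in\mathcal X_0^6$ of $(t,\dots,t)$ lies in $(A_{\rm L}\cup A_{\rm R})^6$ by (1). By (7), the projection of $\Phi(\mathbf x)$ onto $W$ is a multiple of $U_{\sigma(\mathbf x)}g_{\sigma(\mathbf x)}$. Hence $\Phi(\mathbf x)\perp\psi$. ∎

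*Proof of Theorem 2.* Theorem 1 gives $R_{\rm FLC}=\log(16/5)$. The statement about complete support follows from (2) and (3).

Apply Lemma 2 to the sets of Claim 2, each weighted by one fifth of its multiplicity, so that $n=\mathbf 1_{\mathcal X}$ and $P[n]=P$. The span $L$ contains $\mathbf 1_{\mathcal X}$ and $\mathbf 1_{\mathcal X_0}$, and hence $\mathbf 1_{\{t\}}$. Therefore
$$\mathbf 1_Z=\mathbf 1_{\mathcal X_0}^{\otimes6}+\mathbf 1_{\{t\}}^{\otimes6}\in L^{\otimes6}.$$
Since $3^6<(15^6+1)/5^6$, Claim 3 gives $R_{\rm quantum}<\log(16/5)$. ∎

**Remark 1.** The saving obtained from (5) is very small, and we have not tried to optimize it. There is no saving for one instance, since $16/5\le\xi(\overline G)\le\chi(G)\le4$.

## VI. Quantum rate and chordal graphs

Projective rank has an operational meaning in terms of the *marginal quantum rate*
$$R^+_{\rm quantum}(P)=\inf_{N\ge1}\big(R_{\rm quantum}(P[N])-\log N\big).$$
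This is the additional cost of the computation when Alice also sends an independent message.

**Theorem 3.** For a graph $\Gamma$, the following are equivalent.

(a) $\Gamma$ is chordal.

(b) Every problem over $\Gamma$ has $\xi_f(\overline{G^{(m)}})=\xi_f(\overline G)^m$ for all $m$.

(c) Every problem over $\Gamma$ has $R_{\rm quantum}\ge\log\xi_f(\overline G)$.

(d) Every problem over $\Gamma$ has $R^+_{\rm quantum}=\log\xi_f(\overline G)$.

The proof shows that for chordal $F$, the projective rank of $G$ can be certified on the cliques of $F$.

**Lemma 7.** Let $F$ be chordal, and let $(V_x)$ be a packing of $G$ with $\dim V_K\le d$ for every clique $K$ of $F$. Then $G$ has a packing in $\mathbb C^d$ with the same dimensions.

*Proof.* By induction on the number of vertices, we find isometries $J_x:V_x\to\mathbb C^d$ that preserve the inner products between $V_x$ and $V_{x'}$ whenever $x\simeq x'$. A nonempty chordal graph has a simplicial vertex $v$; let $K$ be its neighborhood. Take the maps for $F-v$. Since $K$ is a clique, the maps $J_x$ with $x\in K$ combine into a well-defined isometry $V_K\to\mathbb C^d$. It extends to $V_{K\cup\{v\}}$, whose dimension is at most $d$. Let $J_v$ be the restriction of this extension to $V_v$. Since $G\subseteq F$, the images $J_xV_x$ form a packing. ∎

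**Lemma 8.** If $F$ is chordal, there is a probability distribution $\lambda$ on its cliques such that every packing of $G$ satisfies
$$\sum_K\lambda_K\dim V_K\ge\xi_f(\overline G)\min_x\dim V_x.$$

*Proof.* Put $\rho=\xi_f(\overline G)$. Associate with each packing the vector with entries $\dim V_K-\rho\dim V_x$, indexed by all pairs of a clique $K$ of $F$ and a vertex $x$. Lemma 7 gives $\max_K\dim V_K\ge\rho\min_x\dim V_x$, so each such vector has a nonnegative entry.

These vectors are closed under addition, by taking direct sums of packings. Their rational convex combinations therefore avoid the open negative orthant, and by continuity so does their convex hull. A separating hyperplane gives a probability distribution on pairs $(K,x)$ under which $\dim V_K-\rho\dim V_x$ has nonnegative mean for every packing. Take $\lambda$ to be its marginal on $K$. ∎

*Proof of Theorem 3.* (a) ⇒ (b). Tensor products of packings give "$\le$". By Lemma 1, $F$ is chordal, so we may take $\lambda$ and $\rho$ as in Lemma 8.

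Let $m\ge2$, and let $(V_{x,\mathbf u})$ be a packing of $G^{(m)}$ in $\mathbb C^d$ with all dimensions at least $r$. Put $V_{K,\mathbf u}=\sum_{x\in K}V_{x,\mathbf u}$. For fixed $\mathbf u$, the map $x\mapsto V_{x,\mathbf u}$ is a packing of $G$, so
$$\sum_K\lambda_K\dim V_{K,\mathbf u}\ge\rho r.$$
For a fixed clique $K$ of $F$, the map $\mathbf u\mapsto V_{K,\mathbf u}$ is a packing of $G^{(m-1)}$, by (1).

Take the direct sum, over all $K$, of $\lceil N\lambda_K\rceil$ copies of the latter packing. The ambient dimension is $(N+O(1))d$, and every subspace has dimension at least $N\rho r$. Letting $N\to\infty$ gives $d/r\ge\rho\,\xi_f(\overline{G^{(m-1)}})$. Induction proves (b).

(b) ⇒ (c). This follows from $\xi\ge\xi_f$.

(c) ⇒ (a). If $\Gamma$ is not chordal, it contains a hole. If the hole has length four, Theorem 2 supplies a quantum gap. If it is odd, use Proposition 2(i). If it has even length at least six, use it as $H$ in Proposition 2(ii), where $G$ is then an odd cycle. In each case the support graph is an extension of the hole, and so is an induced subgraph of an extension of $\Gamma$. Lemma 4 gives a problem over $\Gamma$ that violates (c).

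(c) ⇒ (d). Applying (c) to $P[N]$ gives $R_{\rm quantum}(P[N])\ge\log(N\xi_f(\overline G))$. In the other direction, take a packing of $G$ in $\mathbb C^d$ with dimensions at least $r$. Choosing $r$ orthonormal vectors in each subspace gives a quantum code of size $d$ for $G[r]$. Hence $R^+_{\rm quantum}\le\log(d/r)$.

(d) ⇒ (c). Take $N=1$ in the infimum. ∎

In particular, for chordal $F$ the quantum rate equals $\log\xi_f(\overline G)$ whenever $\xi_f(\overline G)$ equals $\xi(\overline G)$ or $\chi_f(G)$.

We finish with the pentagon. When $G=F=C_5$, the FLC and quantum rates are both $\frac12\log5$ [1]. The function $\tilde h$ of [1] has one additional support edge, so its support graph contains a 4-hole and Theorem 3 does not apply. That one edge nevertheless removes the entire saving over the OR product.

**Proposition 3.** If $G=C_5$ and $F\ne G$, then $R_{\rm quantum}=R_{\rm FLC}=\log\frac52$ and $R_{\rm VLC}=H_\kappa(C_5,X)$.

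*Proof.* Every five-vertex graph other than $C_5$ is contraction perfect, so Theorem 1 gives the classical rates. Label the cycle $1,\dots,5$ with $1\simeq3$. It suffices to show that every packing of $G^{(m)}$ in $\mathbb C^d$ has total dimension at most $2^md$, since then $\xi(\overline{G^{(m)}})\ge(5/2)^m$.

We use an induction like that for the Sauer–Shelah lemma. The claim is trivial for $m=0$, where the graph has one vertex. For $m\ge1$ and $\mathbf u\in\mathcal X^{m-1}$, put
$$A_{\mathbf u}=V_{1,\mathbf u}+V_{2,\mathbf u}+V_{3,\mathbf u},\qquad B_{\mathbf u}=(V_{1,\mathbf u}\cap V_{3,\mathbf u})+V_{4,\mathbf u}+V_{5,\mathbf u}.$$
The space $V_{2,\mathbf u}$ is orthogonal to $V_{1,\mathbf u}+V_{3,\mathbf u}$, and the three summands of $B_{\mathbf u}$ are mutually orthogonal. Hence $\dim A_{\mathbf u}+\dim B_{\mathbf u}=\sum_x\dim V_{x,\mathbf u}$.

By (1), $(A_{\mathbf u})$ is a packing of $G^{(m-1)}$, because $\{1,2,3\}$ is a clique of $F$. So is $(B_{\mathbf u})$, because $3\simeq4$, $4\simeq5$ and $5\simeq1$. Apply the induction hypothesis to both. ∎

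## VII. Conclusions and future work

Over a graph and its extensions, the zeros of the source never lower the classical rates exactly when the graph is contraction perfect. They never lower the marginal quantum rate exactly when it is chordal. The 4-cycle separates the two classes.

Two questions remain. For chordal support we have not shown that $R_{\rm quantum}$ itself always equals its OR-product value. We have shown this for the marginal rate, and for $R_{\rm quantum}$ whenever the OR-product value attains (3). It is also open whether $\log\xi_f(\overline G)-R_{\rm quantum}$ can be arbitrarily large on contraction perfect supports.

## Appendix: Proof of Lemma 6

Label the vertices $0,1,\dots,2l$ along the cycle ($D$ or its complement), with $t=0$ and $l\ge2$.

*Odd holes.* Here $\alpha(D)=l$. Take $k=2$ and the words
$$\big(2i-[j>1],\ 2j-[i=1]\big),\qquad1\le i,j\le l,$$
where a bracket is 1 if its condition holds and 0 otherwise. Two distinct index pairs can be ordered so that one of the following holds.

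- We have $i\le i'$ and $j<j'$. Then the second coordinates differ by at least two.
- We have $i<i'$ and $j\ge j'$. Then the first coordinates differ by at least two.

So the $l^2$ words are distinct and pairwise non-adjacent. If the first coordinate is 1, the second is $2j-1$ with $j>1$. If the first coordinate is $2l$, the second is 2. Thus no word lies in $\{1,2l\}^2$, and none is adjacent to $(0,0)$.

*Odd antiholes.* Here $\alpha(D)=2$. For every $l\ge1$ we construct $\mathcal C_l\subseteq\{1,\dots,2l\}^k$, with $k=2^{l-1}$ and $|\mathcal C_l|=2^k$, together with labels $s:\mathcal C_l\to\{0,1\}$ such that:

1. Any two distinct words differ by exactly one in some coordinate.
2. Words with label 0 contain the symbol 1, and words with label 1 contain the symbol $2l$.
3. If $s(a)=1$ and $s(a')=0$, then $a_i-a_i'\in\{1,3\}$ for some $i$.

Properties 1 and 2 give the lemma. Start with $\mathcal C_1=\{1,2\}$, $s(1)=0$ and $s(2)=1$. For each pair $a,b\in\mathcal C_l$, put into $\mathcal C_{l+1}$ the word
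$$\big(a+2s(b),\ \ b+2-2s(a)\big)\quad\text{with label }s(b),$$
where a constant is added to every coordinate of a block. Below we compare the words arising from distinct pairs $(a,b)$ and $(a',b')$.

*Property 1.* Suppose first that $s(b)=s(b')$. Use the first block if $a\ne a'$, and the second block otherwise. In the remaining case we may assume $s(b)=1$ and $s(b')=0$.

- If $s(a)=s(a')$, use property 1 in the second block.
- If $s(a)=1$ and $s(a')=0$, the second blocks differ by $b-b'-2$, which has an entry $\pm1$ by property 3.
- If $s(a)=0$ and $s(a')=1$, the first blocks differ by $a-a'+2$, which has an entry $\pm1$ by property 3.

In particular, distinct pairs give distinct words, so $|\mathcal C_{l+1}|=2^{2k}$.

*Property 2.* If $s(a)=s(b)$, the required symbol occurs in the first block. Otherwise it occurs in the second.

*Property 3.* Let $s(b)=1$ and $s(b')=0$. If $a\ne a'$, then $a-a'+2$ has an entry in $\{1,3\}$ by property 1. If $a=a'$, the second blocks differ by $b-b'$, and property 3 for $\mathcal C_l$ applies. ∎
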